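# How Much Interaction Can a Predictive Model Save? The Computational Limit of Accelerated Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator learned online can improve the convergence of online imitation learning from $O(1/N)$ to $O(1/N^2)$ in $N$ real episodes (Cheng et al., 2019). We show that the second rate is the limit of efficient computation. Suppose the problem is deterministic, the loss is strongly convex, and the learned simulator is Lipschitz and makes at most $K$ mistakes. With unlimited computation, $K+1$ episodes give any accuracy. With $Q$ simulator calls, every algorithm has worst-case excess loss $\Omega(K/(N^2\log Q))$, and improving the exponent of $N$ is PPAD-hard even when the code of every candidate simulator is known. We propose two algorithms that meet these bounds. SKETCH solves fixed-point problems in a low-dimensional sketch and, for bounded $K$, attains $\tilde O(1/(N^2\log Q))$. AUDIT attains $O(K/N^2)$ in polynomial time. It needs no continuity of the dynamics or the model, and it keeps this rate under random initial states and policy noise that can be replayed in simulation.

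## 1 INTRODUCTION

Imitation learning (IL) trains a policy from the advice of an expert. In robotics the expert is often an algorithm, and the expensive resource is running the learner on the real system. Online IL [1] reduces the problem to online learning. For strongly convex losses, it reaches the best loss that the policy class can guarantee, up to an excess of $\tilde O(1/N)$ after $N$ episodes.

Cheng, Yan, Theodorou and Boots [2] showed that a predictive model, such as a learned simulator, can improve this to $O(1/N^2)$. Their conceptual algorithm MoBIL-VI solves a variational inequality (VI) in each round. Their practical algorithm MoBIL-Prox calls the model once per round. Its analysis takes effect only after a number of rounds proportional to the Lipschitz constant of the model, and gradient noise returns its bound to $1/N$.

This leaves the basic question open. Simulation is cheap, so how many real episodes can be saved by simulating more?

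In this work we show that simulation replaces interaction at a logarithmic exchange rate. Suppose the learned simulator errs in at most $K$ real episodes. In a deterministic problem, information is then no obstacle: one can deploy an equilibrium of the current simulator until the simulator is right about it, which takes $K+1$ episodes. Nevertheless, we prove that reaching excess loss $\varepsilon$ with $Q$ simulator calls requires

$$N^2\log Q\;\gtrsim\;K/\varepsilon .$$

For bounded $K$ this is also sufficient, up to powers of $\log(N\log Q)$. For every $K$, a polynomial-time algorithm needs only $N=O(\sqrt{K/\varepsilon})$ episodes, and a polynomial improvement is PPAD-hard. Thus the $1/N^2$ rate of [2] is a computational threshold. The lower bounds concern the actual cost of the returned policy.

The main technical step shows that continuity of the dynamics is almost useless to an efficient learner. We build a polynomially Lipschitz interpolation on a grid in $\mathbb R^d$ that uses far fewer than $d+1$ grid points at every input the learner can find.

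## 2 PRELIMINARIES

### 2.1 Problem Setup

Policies are identified with points of a compact convex set $\Pi\subset\mathbb R^d$ of diameter $R$. Norms are Euclidean, $P_\Pi$ is the projection onto $\Pi$, and $c,C$ denote positive absolute constants. Let $\pi^*$ be the expert, $d_\pi$ the average state distribution of $\pi$, and $D$ a distance-like function between action distributions. Following [2], define

$$F(\pi',\pi)=\mathbb E_{s\sim d_{\pi'}}[D(\pi^*_s\|\pi_s)],\qquad g(\pi)=\nabla_2F(\pi,\pi).$$

Each $F(\pi',\cdot)$ is differentiable and $\mu$-strongly convex, with gradients of norm at most $G$. We allow $\mu=0$. These conditions imply $\mu R\le2G$.

The bias of the policy class and the *excess loss* of a policy are

$$\epsilon_\Pi=\min_{u\in\Pi}\sup_{\pi'\in\Pi}F(\pi',u),\qquad \mathcal E(\pi)=F(\pi,\pi)-\epsilon_\Pi .$$

By the minimax theorem, $\epsilon_\Pi$ is the smallest constant allowed in Eq. (4) of [2]. Under the condition on $D$ in [2], the expected cost $J$ satisfies

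$$J(\pi)\le J(\pi^*)+C_{\pi^*}\big(\epsilon_\Pi+\mathcal E(\pi)\big),$$

where $C_{\pi^*}$ depends on the expert. The goal is a random policy $\bar\pi\in\Pi$ with small $\mathbb E\,\mathcal E(\bar\pi)$.

### 2.2 Episodes and Simulator Calls

In round $n$, the learner deploys $\pi_n$ for one real episode. It observes a *seed* $\omega_n$ and an unbiased estimate $g_n$ of $g(\pi_n)$. The seed is independent of the past and of $\pi_n$, and the learner can sample from its law. It holds the randomness that can be replayed in simulation, such as the initial state and the action noise.

Before round $n$, a model learner supplies a predictive model $\hat g_n(\pi,\omega)$. One evaluation of it is a *simulator call*. We assume $\|g_n\|,\|\hat g_n\|\le G$, and write the prediction error as

$$e_n=g_n-\hat g_n(\pi_n,\omega_n).$$

Round $n$ is a *mistake* if $e_n\ne0$.

## 3 TRADING SIMULATION FOR INTERACTION

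### 3.1 Performance and a Fixed Comparator

Let $u^\circ$ attain the minimum that defines $\epsilon_\Pi$. Since $F(\pi,u^\circ)\le\epsilon_\Pi$, strong convexity gives the following.

**Lemma 3.1.** For every $\pi\in\Pi$,

$$\mathcal E(\pi)\le\langle g(\pi),\pi-u^\circ\rangle-\tfrac\mu2\|\pi-u^\circ\|^2 .$$

The point $u^\circ$ is unknown, but it does not depend on the learner's coins. Both algorithms exploit this. They use the model to construct a distribution over policies that is good against every comparator, and then deploy a single sample from it.

### 3.2 Algorithms

#### 3.2.1 A Conceptual Algorithm: SKETCH

SKETCH applies to deterministic problems. In round $n$, define the predicted gap

$$\Gamma_n(x,u)=\langle\hat g_n(x),x-u\rangle-\tfrac\mu2\|x-u\|^2 .$$

The algorithm finds a distribution $\nu_n$ such that

$$\nu_n\{x:\Gamma_n(x,u)\le4\varepsilon\}\ge p/4\qquad\text{for all }u\in\Pi. \tag{1}$$

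It deploys $\pi_n\sim\nu_n$, and finally returns the deployed policy with the smallest observed loss $F(\pi_n,\pi_n)$.

An exact VI solution satisfies (1), but finding one is a fixed-point problem in dimension $d$. We only need $p\approx K/N$, and this permits a search in a sketch of much smaller dimension $B$.

#### 3.2.2 A Practical Algorithm: AUDIT

AUDIT replaces the extrapolation step of MoBIL-Prox by a whole run of online IL inside the simulator. It then checks one random iterate of that run in the real environment.

**Algorithm 1 (AUDIT).** *Input:* $z_1\in\Pi$, regularization strengths $\lambda_n$, weights $w_n$.

For $n=1,\dots,N$:

1. Set $a_0=0$. For $j=1,\dots,N$, sample a fresh seed $\omega'_j$ and compute
$$x_j=P_\Pi(z_n-2a_{j-1}/\lambda_n),\qquad v_j=\hat g_n(x_j,\omega'_j),\qquad a_j=a_{j-1}+\tfrac2{j+1}(v_j-a_{j-1}).$$
2. Set $\pi_n=x_j$ with probability $p_j=\frac{2j}{N(N+1)}$, and deploy it.
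3. Replay the observed seed in the model to obtain $e_n$.
4. Set $z_{n+1}=P_\Pi\big(z_n-(a_N+e_n)/\lambda_n\big)$.

*Output:* $\bar\pi=\pi_n$ with probability proportional to $w_n$.

### 3.3 Predictive Models

AUDIT depends on the model only through the cumulative errors

$$H=\mathbb E\sum_{n=1}^N\|e_n\|^2,\qquad H'=\mathbb E\sum_{n=1}^N\frac nN\|e_n\|^2\le H .$$

We give three examples.

- A model learner with at most $K$ mistakes has $H\le4G^2K$.
- Let $\mathcal M$ be a finite class of simulators, one of which has mean squared error at most $\epsilon_{\mathcal M}$ at every policy. The squared error is $1/(8G^2)$-exp-concave, so exponential weights [3, Section 3.3] gives $H\le8G^2\ln|\mathcal M|+N\epsilon_{\mathcal M}$. If the true dynamics are deterministic and belong to $\mathcal M$, then $\epsilon_{\mathcal M}=0$, however much variance the seed causes.
- In the setting of [2], no randomness is shared with the model. Their model update, with weight $n$ on round $n$, gives $H'=O\big(1+N(\sigma_g^2+\sigma_{\hat g}^2+\epsilon^w_{\hat{\mathcal F}})\big)$. The three terms are their two gradient variances and their model bias.

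## 4 THEORETICAL ANALYSIS

### 4.1 Assumptions

AUDIT needs nothing beyond Section 2. SKETCH and the computational lower bounds concern a setting that is especially favorable to the learner.

**Definition 4.1.** A *deterministic $K$-mistake problem* has the following properties.

- There is no seed, and an episode reveals $g(\pi_n)$ and $F(\pi_n,\pi_n)$ exactly.
- Every model $\hat g_n$ is $L$-Lipschitz.
- Every sequence of deployments produces at most $K$ mistakes, where $K\ge1$.

**Table 1: Excess loss in deterministic $K$-mistake problems.** The dependence on $G,R,\mu$ is omitted. $\tilde O$ hides powers of $\log(N\log Q)$ and $\log(2+L)$.

| | Strongly convex | Convex |
|---|---|---|
| Without a model | $\tilde O(1/N)$ | $O(1/\sqrt N)$ |
| AUDIT, $Q=N(N+1)$ | $O(K/N^2)$ | $O(\sqrt K/N)$ |
| SKETCH, large $Q$ | $\tilde O\big(K^2/(N^2\log Q)\big)$ | $\tilde O\big(K/(N\sqrt{\log Q})\big)$ |
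| Any algorithm, $Q\ge N$ | $\Omega\big(K/(N^2\log Q)\big)$ | $\Omega\big(\sqrt K/(N\sqrt{\log Q})\big)$ |

### 4.2 Performance of SKETCH

We begin with an easy observation about unlimited computation.

**Proposition 4.1.** In a deterministic $K$-mistake problem, excess loss $\varepsilon>0$ is attained with $K+1$ episodes and $K+1$ approximate Brouwer fixed-point computations.

*Proof.* A sufficiently accurate fixed point $\pi_n$ of $x\mapsto P_\Pi(x-\hat g_n(x))$ has $\Gamma_n(\pi_n,u)\le\varepsilon$ for all $u$. Deploy it. One of the first $K+1$ rounds is not a mistake, and Lemma 3.1 applies to that round. ∎

For efficiently computable models and projections, these computations lie in PPAD. The next theorem uses a limited number of simulator calls.

**Theorem 4.1.** Let $B\ge1$ be an integer, let $K'=K+2\ln(NB)$, and suppose $N\ge128K'$. In a deterministic $K$-mistake problem, SKETCH makes at most $d\,\big((2+LR/G)NB\big)^{CB}$ simulator calls and satisfies

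$$\mathbb E\,\mathcal E(\bar\pi)\le\frac{CG^2K'^2\ln N}{\mu BN^2}\quad(\mu>0),\qquad \mathbb E\,\mathcal E(\bar\pi)\le\frac{CGRK'\sqrt{\ln N}}{\sqrt B\,N}\quad(\mu=0).$$

*Proof sketch.* By duality, it suffices to satisfy a $p$ fraction of any given distribution of comparators. The natural candidates are the means of that distribution after a $p$ fraction is deleted. These means form a set of Gaussian width about $p$. Hence $B$ random linear measurements identify such a mean to accuracy about $p/\sqrt B$, and Brouwer's theorem can be applied to the measurements. See Appendix A. ∎

### 4.3 Performance of AUDIT

**Theorem 4.2.** AUDIT uses $N(N+1)$ simulator calls and as many projections. If $\mu>0$, the choice $\lambda_n=\mu(n+23)/6$, $w_n=(n+21)(n+22)$ gives

$$\mathbb E\,\mathcal E(\bar\pi)\le\frac{C(H'+G^2)}{\mu N^2}.$$

If $\mu=0$ and $H\le\bar H$, the choice $\lambda_n=\sqrt{6\bar H+32G^2}/R$, $w_n=1$ gives

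$$\mathbb E\,\mathcal E(\bar\pi)\le\frac{R\sqrt{6\bar H+32G^2}}N .$$

*Proof sketch.* On average over its iterates, the inner loop satisfies the inequality that an implicit proximal step would provide. This needs no continuity. Step 4 removes the model's bias at a cost of $O(\|e_n\|^2/\lambda_n)$. See Appendix B. ∎

### 4.4 Lower Bounds

The hard problems below have horizon two, $G=R=2$, and a known deterministic expert. Their true dynamics are Lipschitz and belong to the model class. In them, $J(\pi)-J(\pi^*)=\epsilon_\Pi+\mathcal E(\pi)$ exactly. We state the bounds for $\mu=1$. For $\mu=0$ they hold with each rate replaced by its square root.

**Theorem 4.3.** Let $1\le K\le N\le Q$ and $Q\ge2$. There is a family of deterministic $K$-mistake problems with $d,L\le(CN\log Q)^C$ such that every randomized algorithm with $N$ episodes and $Q$ simulator calls has, on some member,

$$\mathbb E\,\mathcal E(\bar\pi)\ge\frac{cK}{N^2\log Q}.$$

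**Theorem 4.4.** Suppose the algorithm is also given a program that evaluates every model in the class. Unless all of PPAD is solvable in randomized polynomial time, the following hold for deterministic $K$-mistake problems.

(a) For every $\eta>0$, no algorithm running in time polynomial in the program size, $N$, $d$ and $L$ guarantees $\mathbb E\,\mathcal E(\bar\pi)=O(K/N^{2+\eta})$.

(b) No algorithm running in time polynomial in the program size, $N$, $d$ and $\log L$ guarantees $\mathbb E\,\mathcal E(\bar\pi)\le cK/N^2$.

Both statements hold for $K=1$, and for any efficiently computable $K=K(N)\le N$.

*Proof sketch.* Hide $K$ of the $d$ coordinates, and let the environment respond with the largest coordinates of the action that are not hidden. A good policy must know many of the hidden coordinates. If this response were discontinuous, an episode would test only a few coordinates. Interpolating it on a grid makes it Lipschitz, but one episode can then probe $d+1$ grid points at once.

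We pass the interpolation weights through a Lipschitz map that removes all but $m$ of them, except at inputs that solve a hard Brouwer problem in dimension $\Theta(m)$. Either the learner solves that problem, or it tests only $O(mN)$ coordinates. See Appendix C. ∎

**Corollary 4.1.** Fix $K$, and let $Q\ge N(N+1)$ and $N\ge C(K+\log\log Q)$. Over deterministic $K$-mistake problems with $\mu=1$, $G=R=2$ and $d,L\le(CN\log Q)^C$, the minimax excess loss is

$$\frac1{N^2\log Q}$$

up to a factor polylogarithmic in $N\log Q$.

*Proof.* The lower bound is Theorem 4.3. If $\log Q=O(\log N)$, use Theorem 4.2. Otherwise use Theorem 4.1 with $B=\Theta\big(\log Q/\log(N\log Q)\big)$. ∎

With random initial states, AUDIT is optimal regardless of computation.

**Proposition 4.2.** For $1\le K\le N$, there are problems with random initial states and a $K$-mistake model learner on which every algorithm has worst-case expected excess loss at least $cK/N^2$.

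### 4.5 Comparison

**Predictive models.** Theorem 4.2 recovers the performance guarantee of MoBIL-Prox [2] for bounded models, without its Lipschitz assumption. It also removes the variance of any replayable randomness. The predict-and-correct structure comes from [2, 4, 5], and the correction is a control variate as in [6]. Our analysis uses a fixed comparator, so it bounds performance directly. It does not bound the regret against the best policy in hindsight.

**Equilibrium computation.** Low dynamic regret in online IL is PPAD-hard [7, 8], as is finding a single performatively stable model [9]. These obstacles disappear for randomized policies [10, 11]. Our objective allows randomization and is attainable to any inverse-polynomial accuracy in polynomial time. The hard part is attaining it with few episodes. That exponential computation can save queries is known for succinct games [12].

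Farina and Perdomo [13] show that $\tilde O(d\log(1/\varepsilon))$ deployments suffice without any model. Our rates are independent of $d$, and our hard problems have $d>N$.

**Techniques.** Gao, Roghani, Rubinstein and Saberi [14] prove that finding three colors in a high-dimensional Sperner coloring is PPAD-hard at exponentially fine resolution. The case $B=2$ of our Lemma C.1 is a version of their phenomenon. Rubinstein [15] obtains constant resolution, with hardness only for finding almost all colors. Lemma C.1 amplifies his theorem to $n^\eta$ out of $n$ coordinates with a polynomial Lipschitz constant, by a counting argument familiar from list recovery of random codes. The response of our environment adapts the classical maximum-of-coordinates function [16]. The dimension reduction in SKETCH is an application of the $M^*$ bound [17].

## 5 CONCLUSION

The $1/N^2$ rate of model-based IL is attainable efficiently under very weak assumptions, and no efficient algorithm can improve its exponent unless PPAD is tractable. For bounded $K$, the number of episodes needed falls only as $1/\sqrt{\log Q}$ in the simulation budget, up to lower-order factors.

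Two questions remain. When $K$ and $\log Q$ are both large, our bounds differ by a factor of about $\min\{K,\log Q\}$. Also, Theorem 4.1 bounds simulator calls only, and our implementation of SKETCH takes time exponential in $d$.

## A Proofs for Section 4.2

Fix an $L$-Lipschitz model $\hat g$ with gap function $\Gamma$. Since $\mu R\le 2G$, this function is $(LR+3G)$-Lipschitz in $x$ and $3G$-Lipschitz in $u$. For $p\in(0,1/4]$, set

$$\delta=p\sqrt{\ln(1/p)/B},\qquad \varepsilon=\begin{cases}C_0G^2\delta^2/\mu,&\mu>0,\\ C_0GR\delta,&\mu=0,\end{cases}$$

where $C_0$ is a large constant. In both cases $\varepsilon\ge GR\delta^2$.

We use the matrix deviation inequality [17, Theorem 9.1.1]. If $A\in\mathbb R^{B\times d}$ has independent $\mathcal N(0,1/B)$ entries, $h\sim\mathcal N(0,I_d)$, and $T\subset\mathbb R^d$ is bounded, then

$$\mathbb E\sup_{v\in T}\big|\|Av\|-\|v\|\big|\le\frac C{\sqrt B}\,\mathbb E\sup_{v\in T}|\langle h,v\rangle|. \tag{2}$$

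**Lemma A.1.** For every finitely supported distribution $P$ on $\Pi$, there is a set $X\subset\Pi$ of size at most $\big(C(1+LR/G)/\delta^3\big)^B$, constructed without simulator calls, such that some $x\in X$ has $P\{u:\Gamma(x,u)\le3\varepsilon\}\ge p$.

*Proof.* Take a closed ball of least radius with $P$-mass at least $1/2$. Call its center $z$ and its radius $\rho\le R$. If $\rho=0$, take $X=\{z\}$. Otherwise put $\kappa(u)=\min\{1,\rho/\|u-z\|\}$, so that $\mathbb E_P\kappa\ge1/2$.

*Step 1: trimmed means.* For $a:\operatorname{supp}P\to[0,1]$ with $\mathbb E_Pa\le p$, let

$$M(a)=\frac{\mathbb E_P[(1-a)\kappa u]}{\mathbb E_P[(1-a)\kappa]} .$$

The denominator is at least $1/4$, so $\|M(a)-z\|\le4\rho$. Similarly $\|M(0)-z\|\le2\rho$. The set $\mathcal C\subset\Pi$ of all $M(a)$ is a linear-fractional image of a polytope, so it is compact and convex.

Put $v(u)=\kappa(u)(u-M(0))$. Then $\|v\|\le3\rho$, $\mathbb E_Pv=0$, and

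$$M(a)-M(0)=-\frac{\mathbb E_P[av]}{\mathbb E_P[(1-a)\kappa]} .$$

With $t=3\rho\sqrt{2\ln(1/p)}$, it follows that

$$\mathbb E_h\sup_a|\langle h,M(a)-M(0)\rangle|\le4\big(pt+\mathbb E_P\mathbb E_h(|\langle h,v\rangle|-t)_+\big)\le4p(t+3\rho).$$

By (2) with $T=\mathcal C-\mathcal C$, there is a matrix $A$ such that

$$\big|\|A(x-x')\|-\|x-x'\|\big|\le C\rho\delta\qquad\text{for all }x,x'\in\mathcal C. \tag{3}$$

*Step 2: a decoder.* For $y\in A\mathcal C$, define

$$\Phi(y)=\arg\min_{x\in\mathcal C}\ \|Ax-y\|^2+\delta^2\|x-z\|^2 .$$

The pair $\big(A\Phi(y),\delta(\Phi(y)-z)\big)$ is the projection of $(y,0)$ onto a convex set. Hence $\Phi$ is $1/\delta$-Lipschitz. For $x'\in\mathcal C$, comparing objective values gives $\|A\Phi(Ax')-Ax'\|\le4\rho\delta$. By (3), for an absolute constant $C_1$,

$$\|\Phi(Ax')-x'\|\le C_1\rho\delta. \tag{4}$$

*Step 3: a fixed point.* Suppose, for contradiction, that $P\{\Gamma(\Phi(y),u)<2\varepsilon\}\le p$ for every $y\in A\mathcal C$. Let $a_y(u)$ be $2-\Gamma(\Phi(y),u)/\varepsilon$, clipped to $[0,1]$. Then $\mathbb E_Pa_y\le p$, so $y\mapsto AM(a_y)$ is a continuous self-map of $A\mathcal C$. By Brouwer's theorem it has a fixed point $y$. Put $x=\Phi(y)$ and $x'=M(a_y)$. By (4), $\|x-x'\|\le C_1\rho\delta$.

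By minimality of $\rho$, at least half of the mass of $P$ satisfies $\|x-u\|\ge\rho$. For these $u$,

$$\kappa(u)\|x-u\|^2\ge\frac{\rho\|x-u\|^2}{\|x-u\|+4\rho}\ge\frac{\rho^2}5 .$$

Therefore $\mathbb E_P[(1-a_y)\kappa\|x-u\|^2]\ge\rho^2/20$. Moreover, $\Gamma(x,u)\ge\varepsilon$ wherever $a_y(u)<1$. Averaging this inequality with weights $(1-a_y)\kappa$ gives

$$\varepsilon+\frac{\mu\rho^2}{40}\le\langle\hat g(x),x-x'\rangle\le C_1G\rho\delta .$$

This implies $\varepsilon\le C_1GR\delta$, and also $\varepsilon\le10C_1^2G^2\delta^2/\mu$ when $\mu>0$. For large $C_0$ this contradicts the choice of $\varepsilon$.

*Step 4: a net.* Thus some $y$ has $P\{\Gamma(\Phi(y),u)<2\varepsilon\}>p$. By (3), $A\mathcal C$ has diameter at most $CR$. Let $X$ be the image under $\Phi$ of an $\varepsilon\delta/(LR+3G)$-net of $A\mathcal C$. It has the stated size, and moving $y$ to the net changes $\Gamma$ by at most $\varepsilon$. ∎

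**Proof of Theorem 4.1.** Take $p=32K'/N\le1/4$. Then $1/\delta\le N\sqrt B$ and $\ln(1/p)\le\ln N$.

We first construct $\nu_n$. Let $U$ be an $\varepsilon/(3G)$-net of $\Pi$, so that $\ln|U|=O(d\ln(NB))$. Give each point of $U$ weight one, and repeat the following $t=1+\lceil4\ln|U|/p\rceil$ times. Apply Lemma A.1 to the normalized weights, find its point $x$ by calling the model on all of $X$, and halve the weight of every $u$ with $\Gamma_n(x,u)\le3\varepsilon$.

The final total weight is at most $|U|e^{-pt/2}$. Hence every $u\in U$ was halved at least $pt/2-\ln|U|\ge pt/4$ times. The uniform distribution on the $t$ chosen points therefore satisfies (1). Over all rounds this costs $Nt|X|$ calls, which is within the stated bound.

In each round, $\Gamma_n(\pi_n,u^\circ)\le4\varepsilon$ has conditional probability at least $p/4=8K'/N$. By the Chernoff bound, this happens more than $K$ times, except with probability $e^{-K'}\le(NB)^{-2}$. One such round is then not a mistake, so Lemma 3.1 gives $\mathcal E(\bar\pi)\le4\varepsilon$. On the exceptional event we use $\mathcal E(\bar\pi)\le GR$, which is at most $2G^2/\mu$ when $\mu>0$. Substituting $\varepsilon$ proves the theorem. ∎

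## B Proof of Theorem 4.2

Fix a round, and write $z,z^+,\lambda,\pi,e,u$ for $z_n,z_{n+1},\lambda_n,\pi_n,e_n,u^\circ$. Let $V=\sum_jp_j\|x_j-z\|^2$, and note that $a_N=\sum_jp_jv_j$.

*The inner loop.* Define

$$\psi(a)=\min_{x\in\Pi}\ \langle a,x-z\rangle+\tfrac\lambda4\|x-z\|^2 .$$

Its gradient is $P_\Pi(z-2a/\lambda)-z$, which is $2/\lambda$-Lipschitz. Put $\theta_j=2/(j+1)$. Since $\|v_j-a_{j-1}\|\le2G$,

$$\psi(a_j)\ge(1-\theta_j)\psi(a_{j-1})+\theta_j\Big[\langle v_j,x_j-z\rangle+\tfrac\lambda4\|x_j-z\|^2\Big]-\frac{4G^2\theta_j^2}\lambda .$$

Multiply by $j(j+1)/2$, sum over $j$, and divide by $N(N+1)/2$:

$$\sum_jp_j\langle v_j,x_j-z\rangle+\tfrac\lambda4V\le\psi(a_N)+\frac{16G^2}{\lambda N}.$$

Bounding the minimum in $\psi(a_N)$ by the value at $z^+$ gives

$$\sum_jp_j\langle v_j,x_j-z^+\rangle\le\tfrac\lambda4\|z^+-z\|^2-\tfrac\lambda4V+\frac{16G^2}{\lambda N}. \tag{5}$$

*The correction.* Young's inequality and the optimality condition of the projection give

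$$\langle e,\pi-z^+\rangle\le\tfrac3\lambda\|e\|^2+\tfrac\lambda8\|\pi-z\|^2+\tfrac\lambda4\|z^+-z\|^2, \tag{6}$$

$$\langle a_N+e,z^+-u\rangle\le\tfrac\lambda2\big(\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2\big). \tag{7}$$

The seeds $\omega'_j$ and $\omega_n$ have the same law, and are independent of $x_j$ and $\pi$ respectively. Since $u$ is fixed,

$$\mathbb E\langle g(\pi),\pi-u\rangle=\mathbb E\Big[\sum_jp_j\langle v_j,x_j-u\rangle+\langle e,\pi-u\rangle\Big].$$

The expression in brackets is the sum of the left sides of (5), (6) and (7). Also $\mathbb E\|\pi-z\|^2=\mathbb EV$, and $\lambda\ge4\mu$ implies

$$-\tfrac\mu2\|\pi-u\|^2\le-\tfrac\mu4\|z-u\|^2+\tfrac\lambda8\|\pi-z\|^2 .$$

Lemma 3.1 now yields

$$\mathbb E\,\mathcal E(\pi_n)\le\big(\tfrac{\lambda_n}2-\tfrac\mu4\big)\mathbb E\|z_n-u\|^2-\tfrac{\lambda_n}2\mathbb E\|z_{n+1}-u\|^2+\frac{3\mathbb E\|e_n\|^2+16G^2/N}{\lambda_n}. \tag{8}$$

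*Summation.* For $\mu=0$, summing (8) gives $\lambda R^2/2+(3H+16G^2)/\lambda$. Dividing by $N$ proves the claim.

For $\mu>0$, let $A_n=\mu(n+20)(n+21)(n+22)/12$. Then

$$w_n\big(\tfrac{\lambda_n}2-\tfrac\mu4\big)=A_n,\qquad \tfrac{w_n\lambda_n}2=A_{n+1},\qquad \frac{w_n}{\lambda_n}\le\frac{132n}\mu .$$

The weighted sum of (8) is therefore at most $A_1R^2+132N(3H'+16G^2)/\mu$. Divide by $\sum_nw_n\ge N^3/3$ and use $R\le2G/\mu$. ∎

## C Proofs for Section 4.4

### C.1 Hard Fixed-Point Problems

A *Brouwer instance* is a $\Lambda$-Lipschitz map $f:[-1,1]^B\to[-1,1]^B$ with an accuracy $\xi\in(0,1]$. A *solution* is a point $\alpha$ with $\|f(\alpha)-\alpha\|\le2\xi\sqrt B$. It is *strict* if the residual is at most $\xi\sqrt B$. We use two known results.

**Fact 1** ([15], Theorem 1.4 and Sections 3–4). There are absolute constants $\Lambda,\xi$ for which finding a solution is PPAD-hard. With oracle access to $f$, finding one with constant probability requires $2^{\Omega(B)}$ queries.

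**Fact 2** ([18], in its standard continuous form). For $B=2$, with $\Lambda$ and $\xi$ given in binary, finding a solution is PPAD-hard.

### C.2 A Lipschitz Map That Appears Sparse

Given a Brouwer instance and $n\ge2$, set

$$\gamma=\max\{1/B,\ \xi^2/6\},\qquad m=\lceil24B/\gamma\rceil,\qquad \ell=\lceil8\ln n/\gamma\rceil,\qquad \zeta=\sqrt{8/\gamma}\big/\xi .$$

Let $\mathbb S_+$ be the set of nonnegative unit vectors in $\mathbb R^n$.

**Lemma C.1.** From $\ell$ random partitions of $[n]$ one can construct a map $S:\mathbb S_+\to\mathbb S_+$, whose evaluation queries $f$ at $\ell$ points, with these properties.

1. $\operatorname{supp}S(y)\subseteq\operatorname{supp}y$.
2. $S$ is $L_S$-Lipschitz, where $L_S=(20\zeta(1+\Lambda))^\ell$.
3. On an event of probability at least $1/2$ that depends only on the partitions, the following holds for all $y$. If none of the $\ell$ queries is a strict solution, then $|\operatorname{supp}S(y)|\le m$.

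*Proof.* The map is a composition of $\ell$ stages. Each stage has its own partition, which assigns the elements of $[n]$ independently and uniformly to $2B$ buckets $(\beta,\pm)$, $\beta\in[B]$.

Given the current vector $y$, let $Y_{\beta,\pm}$ be its norm on bucket $(\beta,\pm)$. Define

$$\alpha_\beta=\operatorname{clip}_{[-1,1]}\big(2\sqrt B\,(Y_{\beta,+}-Y_{\beta,-})\big),\qquad r=\alpha-f(\alpha),$$

$$t_{\beta,-}=\zeta(r_\beta)_+/\sqrt B,\qquad t_{\beta,+}=\zeta(-r_\beta)_+/\sqrt B .$$

Multiply the entries of each nonzero bucket by $(1-t/Y)_+$, using that bucket's threshold $t$ and norm $Y$. Call the result $y'$. The stage outputs $y'/\|y'\|$. Property 1 is immediate.

*The normalization is safe.* If $Y_{\beta,+}-Y_{\beta,-}\ge1/(2\sqrt B)$, then $\alpha_\beta=1$. Thus $r_\beta\ge0$, and the larger bucket is untouched. The opposite case is symmetric. In the remaining case the two norms are close, and one threshold is zero. So each pair retains a bucket of norm at least $\max_\pm Y_{\beta,\pm}-1/(2\sqrt B)$. Hence

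$$\|y'\|\ge1/\sqrt2-1/2\ge1/5 .$$

*Property 2.* The map $y\mapsto\alpha$ is $3\sqrt B$-Lipschitz, so $y\mapsto t$ is $3\zeta(1+\Lambda)$-Lipschitz. The shrinkage is a proximal map, and it is 1-Lipschitz in each of $y$ and $t$. Normalization is 5-Lipschitz on vectors of norm at least $1/5$. One stage therefore has Lipschitz constant at most $5+15\zeta(1+\Lambda)\le20\zeta(1+\Lambda)$.

*Property 3.* Suppose $\alpha$ is not a strict solution, and let $k$ be the number of indices with $|r_\beta|\ge\xi/2$. Since $|r_\beta|\le2$, we have $\xi^2B<4k+\xi^2B/4$. Hence $k\ge\gamma B$.

Each of these indices gives one bucket a threshold of at least $\sqrt{2/(\gamma B)}$. Fewer than $\gamma B/2$ buckets have norm above that value. So $y'$ vanishes on at least $\gamma B/2$ buckets.

If this occurs at every stage, the final support avoids a set of at least $\gamma B/2$ buckets in each partition. There are at most $4^{B\ell}$ choices of these sets. For a fixed choice, each element avoids all of them with probability at most $e^{-\gamma\ell/4}$, independently. The probability that some $m$ elements avoid some choice is at most

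$$4^{B\ell}\,n^m\,e^{-\gamma\ell m/4}\le4^{B\ell}e^{-\gamma\ell m/8}\le(4e^{-3})^{B\ell}<1/2 .\qquad∎$$

### C.3 The Imitation Problems

Set

$$q=\lceil48mN/K\rceil,\qquad d=Kq\le49mN,\qquad\tau=1/(128d^2),$$

and take $S$ from Lemma C.1 with $n=d+1$. Split $[d]$ into $K$ blocks of size $q$. The unknown parameter is a *hidden set* $Z\subset[d]$ with one coordinate in each block.

**Interpolation weights.** Use the Freudenthal triangulation of $\mathbb R^d$ with vertex set $\tau\mathbb Z^d$. Its simplices have vertices $v,\ v+\tau\mathbf e_{\sigma(1)},\ \dots,\ v+\tau\mathbf 1$, obtained by increasing the coordinates in the order of a permutation $\sigma$. Color a vertex $v$ by $\sum_jv_j/\tau$ modulo $d+1$. Every simplex has one vertex of each color.

Let $w(x)\in\mathbb R^{d+1}$ be the barycentric coordinates of $x$, indexed by color. This map is $2/\tau$-Lipschitz, and $\|w\|\ge1/\sqrt{d+1}$. Put $y=S(w/\|w\|)$. In a simplex containing $x$, give the vertex of color $i$ a *supply* of $my_i^2$. The total supply is $m$. By Property 1, the supplies do not depend on which containing simplex is used.

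**Loads.** Each coordinate outside $Z$ has capacity one. The vertices act in order of color. Vertex $v$ pours its supply into the coordinates $j\notin Z$ in decreasing order of $v_j$, breaking ties by index. It fills each coordinate to capacity before moving to the next. Let $b_Z(x)\in[0,1]^d$ be the resulting load, and define

$$s_Z(x)=\frac{b_Z(x)-\frac md\mathbf 1}{\sqrt m},\qquad c_Z=\sqrt m\Big(\frac{\mathbf 1_{[d]\setminus Z}}{d-K}-\frac{\mathbf 1}d\Big).$$

The same definition gives $s_{\hat Z}$ for any subset $\hat Z$ of a hidden set.

**Lemma C.2.** The map $s_Z$ has norm at most one and is Lipschitz with constant $4\sqrt{m(d+1)}\,L_S/\tau$. For every $x$,

$$\langle s_Z(x),c_Z\rangle=\|c_Z\|^2=\frac{mK}{d(d-K)},\qquad\langle s_Z(x),x\rangle\ge\langle c_Z,x\rangle-2\sqrt m\,\tau .$$

*Proof.* The load lies in $[0,1]^d$, has sum $m$, and vanishes on $Z$. This gives the norm bound and the identity.

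Pouring is a sequence of steps that update one load $b$ and one remaining supply $r$ by

$$(b,r)\mapsto\big(\min\{1,b+r\},\ (b+r-1)_+\big).$$

Each step is monotone and nonexpansive in the 1-norm. Within a simplex the order of the steps is fixed, and changing $y$ to $\tilde y$ changes the supplies by at most $2m\|y-\tilde y\|$ in the 1-norm. This gives the Lipschitz bound on each simplex, and hence everywhere.

Finally, suppose coordinate $j$ has positive load and $j'\notin Z$ is not full. Some vertex poured into $j$ while $j'$ had room, so it has $v_j\ge v_{j'}$. Since $\|v-x\|_\infty\le\tau$, we get $x_j\ge x_{j'}-2\tau$. The uniform load on $[d]\setminus Z$ is obtained from $b_Z(x)$ by moving at most $m$ units along such pairs. This increases the inner product with $x$ by at most $2m\tau$, which proves the inequality. ∎

**The environment.** Let $\Pi$ be the unit ball of $\mathbb R^d$. Actions lie in the unit ball of $\mathbb R^{d+1}$, and policy $x$ always plays $(x,0)$. The first state is $0$. An action whose first $d$ coordinates are $x$ leads to the second and last state, $s_Z(x)$. The expert plays

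$$a^*(s)=\big(-s/2,\ \sqrt{1-\|s\|^2/4}\big).$$

Both the cost and $D$ equal $\frac12\|a-a^*(s)\|^2$ when $\mu=1$, and $1-\langle a,a^*(s)\rangle$ when $\mu=0$. The expert has zero cost, so $J(x)-J(\pi^*)=F(x,x)$. Averaging the two steps gives, for a constant $F_0$,

$$F(x,u)=F_0+\tfrac14\langle s_Z(x),u\rangle+\tfrac\mu2\|u\|^2 .$$

Put $\varrho=\|c_Z\|/4$. Let $\Delta=\varrho^2/2$ if $\mu=1$, and $\Delta=\varrho$ if $\mu=0$. Note that

$$\varrho^2\ge\frac{mK}{16d^2}\ge\frac{cK}{mN^2}. \tag{9}$$

Taking $u=-c_Z/4$ or $u=-c_Z/\|c_Z\|$, respectively, shows that $\epsilon_\Pi\le F_0-\Delta$. By Lemma C.2 and the choice of $\tau$, every $x\in\Pi$ satisfies

$$\mathcal E(x)\ge\phi_Z(x)-\Delta/8,\qquad\text{where }\ \phi_Z(x)=\Delta+\tfrac14\langle c_Z,x\rangle+\tfrac\mu2\|x\|^2\ge0. \tag{10}$$

**The model learner.** It keeps a set $\hat Z\subseteq Z$, initially empty, and predicts $\mu x+s_{\hat Z}(x)/4$. The Lipschitz bound of Lemma C.2 applies equally to $s_{\hat Z}$.

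If $b_{\hat Z}(x)$ puts no load on $Z$, the prediction is exact. Otherwise, regard hidden coordinates as initially full. Monotonicity of pouring gives $b_Z(x)_j\ge b_{\hat Z}(x)_j$ for $j\notin Z$. So the coordinates whose load was overpredicted form a nonempty subset of $Z\setminus\hat Z$. The learner adds them to $\hat Z$, and therefore makes at most $K$ mistakes.

### C.4 Few Episodes Force a Fixed Point

Fix partitions for which Property 3 holds. Call a policy $x$ *revealing* if one of the queries made in computing its supplies is a strict solution. This does not depend on $Z$.

**Lemma C.3.** Suppose an algorithm uses $N$ episodes and has $\mathbb E\,\mathcal E(\bar\pi)\le\Delta/8$ for every $Z$. Then, for uniformly random $Z$, it deploys a revealing policy with probability at least $1/4$. This holds even if it knows $f$ and the partitions.

*Proof.* Modify the algorithm so that it stops and outputs $0$ just before its first revealing deployment. Call the modified output $\pi'$.

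*Episodes as membership tests.* Simulate each episode by testing whether $j\in Z$ the first time a positive supply reaches coordinate $j$. A negative answer gives $j$ positive load. At most $m$ coordinates become full. At most $m$ vertices have positive supply, and each leaves at most one coordinate partly filled. Thus there are at most $2mN$ negative answers and $K$ positive answers in all. The observations and the learned models are functions of these answers and the algorithm's coins.

*The posterior.* Given the answers and the coins, the blocks remain independent. The hidden coordinate of block $k$ is either found, or uniform on the untested coordinates of that block. Let $P_k$ be its posterior probability vector. We distinguish three kinds of blocks.

- At most $4mN/q$ blocks receive $q/2$ or more negative answers.
- In a block with fewer negative answers, a new test is positive with probability at most $2/q$. The expected number of blocks found by such tests is at most $2(2mN+K)/q$.
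- Every other block has $\|P_k\|^2\le2/q$.

Therefore

$$\mathbb E\sum_k\|P_k\|^2\le\frac{8mN+4K}q\le\frac K4 .$$

Let $\bar c$ be the posterior mean of $c_Z$. Since $c_Z=\frac{\sqrt m}{d-K}(\mathbf 1/q-\mathbf 1_Z)$,

$$\frac{\mathbb E\|\bar c\|^2}{\|c_Z\|^2}=\frac{\mathbb E\sum_k(\|P_k\|^2-1/q)}{K(1-1/q)}\le\frac14. \tag{11}$$

*Conclusion.* Conditionally on the answers and the coins, the mean of $\phi_Z(\pi')$ is at least $\Delta-\|\bar c\|^2/32$ when $\mu=1$. It is at least $\Delta-\|\bar c\|/4$ when $\mu=0$. In both cases (11) gives $\mathbb E\phi_Z(\pi')\ge\Delta/2$.

Since $\phi_Z\ge0$ and $\phi_Z(0)=\Delta$, the original output satisfies

$$\mathbb E\phi_Z(\bar\pi)\ge\Delta/2-\Delta\Pr(\text{a revealing deployment}).$$

By (10) and the hypothesis, the left side is at most $\Delta/4$. ∎

**Proof of Theorem 4.3.** Use the constants of Fact 1 with $B=\lceil C\log Q\rceil$. Then $m=O(B)$ and $\ell=O(\log d)$. Both $d$ and $L$ are polynomial in $NB$. Fix good partitions, and let the family range over all $f$ and $Z$.

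Suppose an algorithm has expected excess loss at most $\Delta/8$ throughout the family. Given oracle access to $f$, draw $Z$ and simulate the algorithm. Each episode or simulator call costs $\ell$ queries to $f$. By Lemma C.3, we find a solution with probability at least $1/4$ using $(Q+N)\ell$ queries. For large $C$ this contradicts Fact 1. The theorem follows from (9). ∎

**Proof of Theorem 4.4.** Given a Brouwer instance, draw the partitions and $Z$. Run the algorithm with a program that evaluates $s_{\hat Z}$ for any supplied $\hat Z$. If its expected excess loss is at most $\Delta/8$, Lemmas C.1 and C.3 produce a strict solution with probability at least $1/8$. Repetition amplifies this probability.

For (a), use Fact 1 and take $N$ to be a large enough constant multiple of $B^{1/\eta}$. By (9), the assumed rate is below $\Delta/8$. All of $N$, $d$ and $L$ are polynomial in $B$, so the reduction runs in polynomial time.

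For (b), use Fact 2. Then $\gamma=1/2$ and $m=96$, so $\Delta/8\ge cK/N^2$. Moreover, $\log L$ is polynomial in the instance size and $\log N$.

The reduction needs only finite precision. All maps are Lipschitz with constants of polynomial bit length, so the supplies can be computed to any requested accuracy. Round them down to nonnegative values. At a policy that is not revealing, at most $m$ rounded supplies are positive and their sum is at most $m$. The count of tests is therefore unchanged. Using the same rounded supplies in the models preserves the mistake bound. Finally, a sufficiently accurate approximation of a strict solution is a solution. ∎

### C.5 Proof of Proposition 4.2

Let $d=K$, and keep the expert and the costs of Appendix C.3. Let the initial state also carry a seed $\omega$, uniform on $[4N]$. Regardless of the action, the second state is $\sigma_\omega\mathbf e_\omega$ if $\omega\le K$, and $0$ otherwise. The signs $\sigma_1,\dots,\sigma_K$ are independent, uniform and unknown. A model learner that records each sign on first sight makes at most $K$ mistakes.

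Put $c_\sigma=\sum_k\sigma_k\mathbf e_k/(4N)$. Then

$$F(x,u)=F_0+\tfrac14\langle c_\sigma,u\rangle+\tfrac\mu2\|u\|^2 ,$$

so $\mathcal E$ equals the function $\phi$ of (10), with $c_\sigma$ in place of $c_Z$ and $\varrho=\sqrt K/(16N)$.

Each sign is observed with probability at most $1/4$. Hence the posterior mean of $c_\sigma$ satisfies the bound in (11). As in Lemma C.3, this gives $\mathbb E\,\mathcal E(\bar\pi)\ge\Delta/2$. ∎
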